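# LOCALITY AND ALGEBRAIC CONVERGENCE RATES IN NONPARAMETRIC REGRESSION WITH BERKSON AND CLASSICAL ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Berkson error makes the response depend on values of the regression function outside the range of the design. We ask when this prevents estimation at an algebraic rate. The measurement error distributions are known, the classical error is ordinary-smooth or absent, and the regression function is bounded and smooth but need not decay. For normal or bounded designs, the answer depends on how the Berkson characteristic function continues into the complex plane.

Suppose first that the response error is additive and independent. If the characteristic function is rational, we construct an estimator that needs design points only near the target and does not use the response error distribution. It converges algebraically, and at the usual deconvolution rate on intervals where the regression function is not constant. If the characteristic function is branched and the Berkson distribution has smooth tails, no estimator has an algebraic worst-case rate. In particular, for the ordinary-smooth family $(1+t^2)^{-\omega}$ an algebraic rate exists exactly when $\omega$ is an integer.

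When only the conditional mean is specified, as for binary responses, we give a necessary and sufficient condition valid for all Berkson distributions. For a normal design, the reciprocal of the characteristic function must be entire, with at most polynomial growth in the real direction and Gaussian growth in the imaginary direction. This excludes every nondegenerate bounded error.

**Keywords**: Analytic continuation, Berkson errors, Deconvolution, Design tails, Errors in variables, Minimax rate, Rational characteristic function.

**Short Title**: Locality in Berkson Regression

# 1 INTRODUCTION

We consider estimation of a function $g$ from $n$ independent copies $(W_i,Y_i)$ of a pair generated by

$$X=L+U_B,\quad W=L+U_C,\quad E(Y\mid L,U_B,U_C)=g(X),\quad \mathrm{var}(Y\mid L,U_B,U_C)\le1, \tag{1.1}$$

where $L$, $U_B$ and $U_C$ are independent. In dosimetry, $X$ is a true exposure, $L$ is a surrogate that differs from it by the Berkson error $U_B$ (Berkson, 1950), and $W$ measures $L$ with classical error $U_C$. We call (1.1) the *mean model*. It includes binary outcomes. The *independent-error model* is the special case

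$$Y=g(X)+\eta,\qquad \eta\text{ independent of }(L,U_B,U_C),\quad E\eta=0,\quad \mathrm{var}(\eta)\le1. \tag{1.2}$$

Throughout, the characteristic functions $\phi_B$ and $\phi_C$ of the measurement errors are known, and

$$|\phi_C(t)|\ge c\,(1+|t|)^{-\alpha}\quad\text{for some }c>0,\ \alpha\ge0. \tag{1.3}$$

An error satisfying a bound of this form is called ordinary-smooth. The case $U_C=0$ is allowed. We fix an integer $k\ge1$, put $\|u\|_k=\max_{j\le k}\sup|u^{(j)}|$, and assume that $g$ lies in

$$\mathcal G=\{g\in C^k(\mathbb R):\|g-\tfrac12\|_k\le\tfrac12\}.$$

A sequence is *algebraic* if it is $O(n^{-c})$ for some $c>0$.

With classical errors alone, ordinary smoothness gives algebraic rates (Fan and Truong, 1993). Berkson errors raise a further difficulty. The regression of $Y$ on $L$ is

$$Ag(\ell)=E\,g(\ell+U_B),$$

and inverting $A$ generally requires $Ag$ on the whole line. A normal sample reveals it only over a range of order $(\log n)^{1/2}$.

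Carroll, Delaigle and Hall (2007) introduced a nonparametric estimator for model (1.2) and drew attention to this lack of locality. When $1/\phi_B$ is a polynomial of degree $\beta$, which is their condition (4.7), they obtained the rate $n^{-k^2/\{(2\alpha+2k+1)(\beta+k)\}}$. They noted that for other errors the tails of the design enter their bound, and they did not derive minimax lower bounds.

Delaigle, Hall and Qiu (2006) treated compactly supported problems, stressing that the design should extend beyond the target interval by the range of the error. Proksch, Bissantz and Holzmann (2020) let $g$ decay and a fixed design expand with $n$. Meister (2010) handled normal errors and a bounded design by analytic extension, and Yin et al. (2013) applied Tikhonov regularization to the mixed model. Information beyond the conditional mean has been used by Wang (2004) in parametric Berkson models and by Schennach (2013) in the presence of an instrument. None of this work determines which Berkson errors permit algebraic rates when the design has light tails.

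In Section 2 we introduce a local estimator for model (1.2) with rational $\phi_B$. Section 3 gives its rate and a complementary impossibility theorem. Together these settle the question for a class that contains all finite mixtures and convolutions of gamma distributions and their reflections. Section 3 also characterizes algebraic rates in the mean model, where $U_B$ is unrestricted. Proofs are in Section 4.

# 2 LOCAL METHOD

## 2.1 Removing the Classical Error

Let $Z$ be a real or complex function of $Y$, with $E(Z\mid L,U_C)=a(L)$. We estimate $a$ and its derivatives by the local polynomial method of Delaigle, Fan and Carroll (2009), with a safeguard against singular matrices.

Write $u^{\rm Ft}(t)=\int e^{itx}u(x)\,dx$, and similarly for measures. Let $K$ be an infinitely differentiable probability density supported on $[-1,1]$. For a bandwidth $h\le1$, put

$$K_m(u)=u^mK(u),\qquad K_m^*(u)=\frac1{2\pi}\int e^{-itu}\,\frac{K_m^{\rm Ft}(t)}{\phi_C(-t/h)}\,dt .$$

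Given an integer $s\ge1$, define for $0\le l,m<s$

$$\widehat{\mathbf S}_{lm}=\frac1{nh}\sum_{i=1}^nK^*_{l+m}\Big(\frac{W_i-x}h\Big),\qquad \widehat{\mathbf T}_l=\frac1{nh}\sum_{i=1}^nZ_i\,K^*_l\Big(\frac{W_i-x}h\Big).$$

Let $\lambda>0$ be a lower bound for the design density $f_L$ on $[x-h,x+h]$, and let $\mathbf S_0$ be the positive definite matrix with entries $\int K_{l+m}$. Let $\widetilde{\mathbf S}$ be the Frobenius projection of $\widehat{\mathbf S}$ onto the symmetric matrices $\mathbf S$ for which $\mathbf S-\lambda\mathbf S_0$ is nonnegative definite. We estimate $a^{(j)}(x)$ by

$$\widehat a_j(x)=j!\,h^{-j}\,(\widetilde{\mathbf S}^{-1}\widehat{\mathbf T})_j. \tag{2.1}$$

## 2.2 Removing the Berkson Error

Assume (1.2), and suppose that $\phi_B$ is rational:

$$\phi_B(t)=Q(it)/P(it),\qquad P(0)=Q(0)=1,\qquad \beta=\deg P-\deg Q\ge0, \tag{2.2}$$

where $P$ and $Q$ are coprime real polynomials. With $D=d/dx$, we have $P(D)Au=Q(D)u$ for bounded $u$, in the sense of distributions.

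Let $\mathcal N$ be the finite-dimensional space of complex solutions of $Q(D)v=0$. Its elements are exponential polynomials, it is closed under conjugation, and it contains no nonzero polynomial. For a mixture of two centred Laplace distributions with different scales, $\mathcal N$ is spanned by $e^{\kappa x}$ and $e^{-\kappa x}$ for some $\kappa>0$.

Given $a$, let $y$ solve $Q(D)y=a$ with zero initial conditions at the origin, and put $\Gamma a=P(D)y$. Dividing $P$ by $Q$ shows that

$$\Gamma a(x)=\sum_{j=0}^\beta c_j\,a^{(j)}(x)+\int_0^xe_0(x-u)\,a(u)\,du, \tag{2.3}$$

with known constants $c_j$ and a known exponential polynomial $e_0$. Since $Q(D)\Gamma=P(D)$,

$$\Gamma Au-u\in\mathcal N. \tag{2.4}$$

Thus the conditional mean on an interval determines $g$ there up to an element of $\mathcal N$. We recover that element from

$$E(e^{itY}\mid L,U_C)=\phi_\eta(t)\,A(e^{itg})(L),$$

where the unknown characteristic function $\phi_\eta$ of $\eta$ satisfies $\frac12\le|\phi_\eta(t)|\le1$ for $|t|\le1$.

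Let $\mathcal I$ be a compact interval of positive length centred at the origin. Let $\|\cdot\|$ be the norm of $L^2(\mathcal I)$, and $\Pi$ the projection onto the orthogonal complement of $\mathcal N$. Take $s=k+\beta$ and $h=n^{-1/(2k+2\alpha+2\beta+1)}$, and substitute (2.1) into (2.3). Call the result $\widehat u_0$ when $Z=Y$, and $\widehat u_t$ when $Z=e^{itY}$ with $\frac12\le t\le1$. Define

$$\mathcal S(\gamma)^2=\|\Pi(\widehat u_0-\gamma)\|^2+\int_{1/2}^1\min_{1/2\le|c|\le1}\|\Pi(\widehat u_t-c\,e^{it\gamma})\|^2\,dt,$$

where $c$ is complex. Let $\widetilde g$ minimize $\mathcal S$ over $\mathcal G$ to within $n^{-1}$. It can be chosen measurably from a countable subset that is uniformly dense on $\mathcal I$. Our estimator is

$$\widehat g=\widehat u_0+(1-\Pi)(\widetilde g-\widehat u_0). \tag{2.5}$$

The method rests on the identity

$$|e^{itg}-c\,e^{it\gamma}|^2=1+|c|^2-2|c|\cos\{t(\gamma-g)+\arg c\}. \tag{2.6}$$

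If $\gamma$ fits noise-free data, then both $\gamma-g$ and the left-hand side are exponential polynomials. But the cosine of a nonzero element of $\mathcal N$ grows too fast in the complex plane to be an exponential polynomial. Hence $\gamma=g$ on $\mathcal I$.

# 3 THEORETICAL PROPERTIES

## 3.1 Notation and Assumptions

For fixed distributions of $L$, $U_B$ and $U_C$, define

$$r_n=\inf_{\widehat g}\,\sup\,E|\widehat g(0)-g(0)|,$$

where the supremum is over $g\in\mathcal G$ and all response distributions satisfying (1.1). Let $r_n^{\rm ind}\le r_n$ be the corresponding risk under (1.2). Our lower bounds hold even if $f_L$ is known and $L$ is observed. Our estimators use only lower bounds for $f_L$, which need not be smooth.

We use the following conditions on the design, with positive constants $c_j$.

- $(\mathrm D_p)$, for $1\le p<\infty$: $c_1e^{-c_2|x|^p}\le f_L(x)\le c_3e^{-c_4|x|^p}$ for all $x$.
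- $(\mathrm D_\infty)$: $c_1\le f_L\le c_2$ on $[-R,R]$, and $f_L=0$ elsewhere.
- $(\mathrm D_0)$: $c_1(1+|x|)^{-c_2}\le f_L(x)\le c_3$ for all $x$.

Normal designs satisfy $(\mathrm D_2)$.

We say that $U_B$ has *smooth tails* if, for some $s_0$, its distribution has on $\{|u|>s_0\}$ an infinitely differentiable density $f_B$ whose derivatives are all integrable there. By integration by parts, it suffices that $|\phi_B^{(m)}(t)|\le C_m(1+|t|)^{-m}$ for all $m$.

We say that $\phi_B$ is *branched* if it can be continued analytically from a real interval and brought back to the real line with different values. Formally, there are open discs $\Omega_1,\ldots,\Omega_m$ and holomorphic functions $\phi_j$ on $\Omega_j$ such that:

- consecutive discs overlap, and $\phi_j=\phi_{j+1}$ on the overlap;
- $\Omega_1$ meets $\mathbb R$, and $\phi_1=\phi_B$ on $\Omega_1\cap\mathbb R$;
- $\phi_m\ne\phi_B$ at some point of $\Omega_m\cap\mathbb R$.

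Examples are $(1+t^2)^{-\omega}$ and $(1-it)^{-\omega}$ for non-integer $\omega>0$.

## 3.2 Properties in the Independent-Error Model

Put $\delta_n=n^{-k/(2k+2\alpha+2\beta+1)}$.

**Theorem 3.1.** *Assume* (1.2), (1.3) *and* (2.2). *Suppose that $f_L$ is bounded, and that $f_L\ge\lambda>0$ on a neighbourhood of $\mathcal I$. Let $\widehat g$ be given by* (2.5).

(a) *There are constants $C$ and $\theta\in(0,1]$ such that, for all $g\in\mathcal G$, all distributions of $\eta$ satisfying* (1.2) *and all large $n$,*

$$\sup_{x\in\mathcal I}E|\widehat g(x)-g(x)|\le C\,\delta_n^{\theta}.$$

(b) *For each $\epsilon>0$ the bound holds with $\theta=1$, and $C$ depending on $\epsilon$, for all $g\in\mathcal G$ with $\max_{\mathcal I}g-\min_{\mathcal I}g\ge\epsilon$.*

The interval may be arbitrarily short, and $\phi_B$ may have real zeros. The rate $\delta_n$ is the usual one for deconvolution of order $\alpha+\beta$. For $\beta>0$ it is faster than the rate quoted in Section 1. Some restriction is needed in (b): we show in Section 4.2 that if $Q$ is not constant and $L$ is bounded, then $r_n^{\rm ind}\ge c\,n^{-1/6}$ for every $k$.

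**Theorem 3.2.** *Assume* (1.2) *with $\eta\sim\mathrm N(0,1)$. Suppose that $Ee^{c|L|}<\infty$ for every $c$, that $U_B$ has smooth tails, and that $\phi_B$ is branched. Then there is a sequence $R_n\to\infty$ with the following property. For every real polynomial $H$, every $\tau>0$ and all large $n$, there exist $g_0,g_1\in\mathcal G$, depending on $n$, with*

$$g_0=\tfrac12,\qquad g_1=\tfrac12+n^{-\tau}H\qquad\text{on }[-R_n,R_n],$$

*whose sample distributions are at total variation distance $O(n^{-1})$. In particular, $n^\tau r_n^{\rm ind}\to\infty$ for every $\tau>0$.*

Taking $H(x)=x$ shows that a flat dose-response curve cannot reliably be distinguished from one with slope $n^{-\tau}$ across the entire range of the design sample. This holds however large $k$ is.

A homogeneous linear differential equation with polynomial coefficients is *Fuchsian* if all its singular points, including infinity, are regular. Algebraic functions satisfy such equations, as do finite sums of products of real powers of rational functions.

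**Corollary 3.3.** *Assume* (1.3) *and $(\mathrm D_p)$ with $1<p\le\infty$. Suppose that $U_B$ has smooth tails and that $\phi_B$ satisfies a Fuchsian equation on some real interval. Then $r_n^{\rm ind}$ is algebraic if and only if $\phi_B$ is rational.*

The hypotheses on $U_B$ hold for all finite mixtures and convolutions of gamma distributions and their reflections. In particular they hold for $(1+t^2)^{-\omega}$, the family with which Carroll, Delaigle and Hall (2007) illustrate their assumptions. Within that family their condition (4.7) says that $\omega$ is an integer. For normal or bounded designs, no estimator can dispense with it and retain an algebraic rate over $\mathcal G$.

## 3.3 Properties in the Mean Model

Write $z=t+iy$. The condition of interest is that $\phi_B$ have no real zeros and that $1/\phi_B$ extend to an entire function $\Psi$ satisfying

$$|\Psi(z)|\le C(1+|z|)^N\,e^{M(|y|)}\qquad\text{for some }C\text{ and }N. \tag{3.1}$$

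**Theorem 3.4.** *Assume* (1.1) *and* (1.3), *and let $U_B$ have any distribution.*

(a) *Under $(\mathrm D_p)$ with $1<p<\infty$, $r_n$ is algebraic if and only if* (3.1) *holds with $M(y)=C'y^{p/(p-1)}$ for some $C'$. If $U_B$ is ordinary-smooth and $1/\phi_B$ has no entire extension, then $r_n\ge\exp\{-C(\log n)^{1/p}\}$ for some $C$ and infinitely many $n$.*

(b) *Under $(\mathrm D_\infty)$, condition* (3.1) *with $M(y)=Ry$ is necessary for $r_n$ to be algebraic. If $U_B$ is ordinary-smooth, it is necessary even for $r_n\to0$. The same condition with $M(y)=R'y$, where $0\le R'<R$, is sufficient for $r_n$ to be algebraic. Hence $r_n$ is algebraic for every $R>0$ if and only if $1/\phi_B$ is a polynomial.*

(c) *Under $(\mathrm D_1)$, $r_n$ is algebraic if and only if $1/\phi_B$ extends holomorphically, with polynomial growth, to some strip $|y|<y_0$.*

(d) *Under $(\mathrm D_0)$, and provided $E|U_B|<\infty$, $r_n$ is algebraic if and only if $U_B$ is ordinary-smooth.*

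*All these statements remain true if $Y$ is restricted to be binary.*

The familiar criterion is therefore correct for polynomial-tailed designs, but it is far from sufficient for normal ones. Suppose that $1<p\le\infty$ and $r_n$ is algebraic. Then $\phi_B$ is analytic at zero, so $U_B$ has some exponential moment. Unless it is degenerate, it cannot have all exponential moments. If it did, $\Psi$ would be zero-free and of finite order, and so the exponential of a polynomial. The bounds $1\le|\Psi(t)|\le C(1+|t|)^N$ would then force $|\phi_B|\equiv1$. In particular, every nondegenerate bounded or sub-Gaussian Berkson error is excluded.

The table compares the two models for designs satisfying $(\mathrm D_2)$ or $(\mathrm D_\infty)$.

| Berkson error | $r_n$ algebraic | $r_n^{\rm ind}$ algebraic |
|---|---|---|
| $\phi_B=(1+t^2)^{-\omega}$, integer $\omega$ | yes | yes |
| mixture of two distinct centred Laplace distributions | no | yes |
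| $\phi_B=(1+t^2)^{-\omega}$, non-integer $\omega$ | no | no |

In the second row, with a bounded design, the mean model admits no uniformly consistent estimator. Independence of $\eta$ then gives the rate $\delta_n$ for every $g$ that is not constant on $\mathcal I$.

## 3.4 Discussion

Our classification of model (1.2) is incomplete. It leaves open characteristic functions that are neither rational nor branched, which include those of bounded errors. Branching is not the only obstruction: Section 4.3 ends with an ordinary-smooth error whose characteristic function is entire and for which $r_n^{\rm ind}$ is not algebraic.

We do not determine the best exponent in Theorem 3.1(a) or Theorem 3.4, and we have not studied (2.5) numerically. The lower bounds are asymptotic. They use the freedom of $g$ outside the range of the data, and need not survive prior knowledge of its support or shape.

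# 4 PROOFS

Below, $C$ and $c$ denote positive constants that may change from line to line, except where $c$ is a complex multiplier as in (2.6).

## 4.1 The Local Polynomial Estimator

**Lemma 4.1.** *Assume* (1.3), *that $f_L$ is bounded and at least $\lambda$ on $[x-h,x+h]$, that $\|a\|_s\le C$, and that $E(|Z|^2\mid L,U_C)\le2$. Then for $0\le j<s$,*

$$\{E|\widehat a_j(x)-a^{(j)}(x)|^2\}^{1/2}\le C\lambda^{-1}h^{-j}\{h^s+(nh^{2\alpha+1})^{-1/2}\},$$

*with a constant not depending on $n$, $h$, $\lambda$ or $x$.*

*Proof.* We have $EK_m^*\{(w+U_C)/h\}=K_m(w/h)$. Hence $\widehat{\mathbf S}$ and $\widehat{\mathbf T}$ have means

$$\mathbf S_{lm}=\int K_{l+m}(u)f_L(x+hu)\,du,\qquad \mathbf T_l=\int K_l(u)\,(af_L)(x+hu)\,du .$$

Plancherel's identity gives $\int(K_m^*)^2\le Ch^{-2\alpha}$, and $W$ has a bounded density. So every entry has variance at most $C/(nh^{2\alpha+1})$.

The matrix $\mathbf S$ belongs to the convex set onto which we project, so $\widetilde{\mathbf S}$ is at least as close to it as $\widehat{\mathbf S}$ is. Let $\mathbf v_j=h^ja^{(j)}(x)/j!$. Taylor's formula gives $|\mathbf T-\mathbf S\mathbf v|\le Ch^s$. The result follows from

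$$\widetilde{\mathbf S}^{-1}\widehat{\mathbf T}-\mathbf v=\widetilde{\mathbf S}^{-1}\{(\widehat{\mathbf T}-\mathbf T)+(\mathbf T-\mathbf S\mathbf v)+(\mathbf S-\widetilde{\mathbf S})\mathbf v\},$$

since $\widetilde{\mathbf S}^{-1}$ has norm at most $C/\lambda$. ∎

## 4.2 Proof of Theorem 3.1

For $g,\gamma\in\mathcal G$, define

$$\Delta(g,\gamma)^2=\|\Pi(\gamma-g)\|^2+\int_{1/2}^1\min_{1/2\le|c|\le2}\|\Pi(e^{itg}-c\,e^{it\gamma})\|^2\,dt .$$

We use the inequality of Łojasiewicz (1959). If $\Phi$ is real analytic on an open subset of a Euclidean space, with nonempty zero set $\mathcal Z$, then on each compact subset $\mathrm{dist}(\cdot,\mathcal Z)^m\le C|\Phi|$ for some $C$ and $m$.

**Lemma 4.2.** *There are $C$ and $\theta\in(0,1]$ such that $\|\gamma-g\|\le C\Delta(g,\gamma)^\theta$ for all $g,\gamma\in\mathcal G$. If $\max_{\mathcal I}g-\min_{\mathcal I}g\ge\epsilon$, this holds with $\theta=1$ and $C$ depending on $\epsilon$.*

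*Proof.* The case $\mathcal N=\{0\}$ is trivial. Put $d=\gamma-g$ and $v=(1-\Pi)d$. Then $v$ is a real element of $\mathcal N$, with $\|v\|\le C$ and $\|d-v\|\le\Delta$.

For some $t\in[\frac12,1]$ and some $c$ with $\frac12\le|c|\le2$, the function $u=e^{itg}-ce^{it\gamma}$ satisfies $\|\Pi u\|\le2\Delta$. Both $u$ and $w=(1-\Pi)u\in\mathcal N$ are uniformly bounded on $\mathcal I$, the latter because $\mathcal N$ has finite dimension. Thus $\||u|^2-|w|^2\|\le C\Delta$.

Let $\mathcal M$ be the finite-dimensional space spanned by the constants and all products of two elements of $\mathcal N$. Put

$$\Phi(v,t,\xi)=\mathrm{dist}\{\cos(tv+\xi),\mathcal M\}^2,$$

the distance being taken in $L^2(\mathcal I)$. Since $|w|^2\in\mathcal M$, identity (2.6) gives $\Phi(v,t,\arg c)\le C\Delta^2$.

The function $\Phi$ is real analytic in real $v\in\mathcal N$, $t>0$ and $\xi\in\mathbb R$. It vanishes when $v=0$. Conversely, if it vanishes, the entire function $\cos(tv+\xi)$ is an exponential polynomial. Since $|e^{iz}|\le1+2|\cos z|$ for complex $z$, the zero-free function $e^{itv}$ then has order at most one. By Hadamard's theorem $v$ is linear, and so $v=0$.

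Apply the Łojasiewicz inequality on $\{\|v\|\le C\}\times[\frac12,1]\times[0,2\pi]$. It gives $\|v\|^m\le C\Delta^2$. As $\Delta$ is bounded, the first assertion follows.

Suppose the second assertion is false. Then there are pairs $(g_j,\gamma_j)$, with $g_j$ satisfying the oscillation bound, such that $d_j=\gamma_j-g_j$ has norm $\epsilon_j>0$ and $\Delta(g_j,\gamma_j)=o(\epsilon_j)$. The first assertion gives $\epsilon_j\to0$. Since the $d_j$ are uniformly Lipschitz, $\sup_{\mathcal I}|d_j|\to0$.

Pass to a subsequence along which $g_j\to g$ uniformly on $\mathcal I$, and $d_j/\epsilon_j\to v$ in $L^2(\mathcal I)$. Here $g$ is not constant, $v\in\mathcal N$ and $\|v\|=1$. It follows that $(e^{itd_j}-1)/\epsilon_j\to itv$ in $L^2(\mathcal I)$.

Along a further subsequence, for each $t$ in a set $\mathcal T$ of full measure in $[\frac12,1]$, there are $c_j$ with $\frac12\le|c_j|\le2$ and

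$$\big\|\Pi\big[e^{itg_j}\{(1-c_j)-c_j(e^{itd_j}-1)\}\big]\big\|=o(\epsilon_j).$$

Divide by $\max(|1-c_j|,\epsilon_j)$ and take a subsequential limit. We obtain complex numbers $a_t$ and $b_t$, not both zero, such that

$$e^{itg}\,(a_t+b_tv)\in\mathcal N\qquad(t\in\mathcal T). \tag{4.1}$$

Because $v$ is not constant, $a_t+b_tv\not\equiv0$. Hence $e^{itg}$ agrees on $\mathcal I$ with a ratio $F_t$ of exponential polynomials. In particular, $g$ is analytic on $\mathcal I$ and $g'=F_t'/(itF_t)$.

The meromorphic function $F_t'/(tF_t)$ therefore does not depend on $t$, and its residues lie in $t^{-1}\mathbb Z$. Choosing two values of $t$ with irrational ratio shows that all residues vanish. So $F_t$ has neither zeros nor poles. It has order at most one, being a quotient of such functions, and thus $g$ is linear, with some slope $b\ne0$.

Now (4.1) forces $itb=z-z'$, where $z$ is a root of $Q$ and $z'$ is a root of $Q$ or zero. Only finitely many $t$ have this form, which is a contradiction. ∎

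*Proof of the theorem.* For $j\le\beta$, the function $(it)^j\phi_B(t)$ is rational and bounded on $\mathbb R$. By partial fractions it is the Fourier transform of a finite measure. Therefore $\|Au\|_{k+\beta}\le C\|u\|_k$. Lemma 4.1, (2.3) and (2.4) give

$$\widehat u_0=g+v_0+\zeta_0,\qquad \widehat u_t=\phi_\eta(t)\,e^{itg}+v_t+\zeta_t,$$

where $v_t\in\mathcal N$ and $E|\zeta_t(x)|^2\le C\delta_n^2$, uniformly in $x\in\mathcal I$ and $t\in\{0\}\cup[\frac12,1]$.

Put $\mathcal E^2=\|\zeta_0\|^2+\int_{1/2}^1\|\zeta_t\|^2dt$. Then $\mathcal S(g)\le\mathcal E$, and so $\mathcal S(\widetilde g)\le\mathcal E+n^{-1}$. The triangle inequality and division by $\phi_\eta(t)$ yield

$$\Delta(g,\widetilde g)\le C(\mathcal E+n^{-1}).$$

By (2.5), $\widehat g-g=\zeta_0+(1-\Pi)(\widetilde g-g-\zeta_0)$. Since all norms on $\mathcal N$ are equivalent,

$$|\widehat g(x)-g(x)|\le|\zeta_0(x)|+C\|\zeta_0\|+C\|\widetilde g-g\|.$$

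Both parts now follow from Lemma 4.2, Jensen's inequality and $E\mathcal E^2\le C\delta_n^2$. ∎

*The lower bound $n^{-1/6}$.* Suppose that $Q$ is not constant and $|L|\le R$. There is a real $d$ with $\|d\|_k\le1$, $d(0)\ne0$ and $Ad=0$ on $[-R,R]$. Indeed, if $\phi_B(t_0)=0$, take a multiple of $\cos(t_0x)$. Otherwise $A$ is invertible on the Schwartz space. The distribution $a\mapsto(A^{-1}a)(0)$ is not compactly supported, because $1/\phi_B$ is not entire. So we may take $d=A^{-1}a$ for a suitable $a$ vanishing on $[-R,R]$.

Let $g=\frac12\pm\frac12n^{-1/6}d$, and let $\eta$ have the standard normal density $\varphi$. The first two conditional moments of $g(X)$ given $L$ do not depend on the sign. The two conditional densities of $Y-\frac12$ therefore differ by at most $Cn^{-1/2}\sup_{|z|\le1/2}|\varphi'''(y-z)|$. Each is at least $\inf_{|z|\le1/2}\varphi(y-z)$. Their chi-squared distance is thus $O(n^{-1})$, and Le Cam's two-point bound gives the claim.

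## 4.3 Proofs of Theorem 3.2 and Corollary 3.3

We first show that values of a function far from the origin can cancel the effect of any polynomial, at little cost. Approximation of this kind is known for the fractional Laplacian (Dipierro, Savin and Valdinoci, 2017), where it has been quantified by duality (Rüland and Salo, 2020). Our use of branching adapts the principle of Gonchar (1972) that very rapid rational approximation forces single-valuedness. We then match moments, as in Lepski, Nemirovski and Spokoiny (1999).

We need the two-constants theorem (see Ransford, 1995) in the following form. Let $\Omega$ be an open disc or ellipse containing a nondegenerate closed segment $\mathcal J$ and a compact set $\mathcal C$. There is $\vartheta\in(0,1)$ such that every bounded holomorphic $F$ on $\Omega$ satisfies

$$\sup_{\mathcal C}|F|\le\big(\sup_{\mathcal J}|F|\big)^{1-\vartheta}\big(\sup_\Omega|F|\big)^{\vartheta}. \tag{4.2}$$

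If $\Omega$ is a sufficiently large ellipse with foci at the ends of $\mathcal J$, then $\vartheta$ can be taken as small as we please. This last case is Hadamard's three-circles theorem after a Joukowski map.

By Markov's inequality, we can choose $R_n\to\infty$ with $R_n=o(\log n)$ and $P(|L|>R_n)\le n^{-2}$. Put $S_n=R_n+s_0+2$, and let $P_B$ be the distribution of $U_B$.

**Lemma 4.3.** *Assume the conditions of Theorem* 3.2. *Let $H$ be a real polynomial and let $\sigma>0$. For all large $n$ there is a Borel function $d$ such that $d=H$ on $[-S_n,S_n]$, $|d|\le n^\sigma$ everywhere, and $|Ad|\le n^{-2}$ on $[-R_n,R_n]$.*

*Proof.* Suppose this fails for infinitely many $n$, and restrict attention to those. For large $n$, $|H|\le n^\sigma$ on $[-S_n,S_n]$. As $d$ ranges over functions with the first two properties, $Ad$ ranges over a nonempty convex subset of $C[-R_n,R_n]$. This set misses the open ball of radius $n^{-2}$ about zero.

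By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-R_n,R_n]$, of total variation one, such that

$$\int d(x)\,(\mu*P_B)(dx)=\int Ad(\ell)\,\mu(d\ell)\ge n^{-2}$$

for all such $d$. Let $\nu$ be the restriction of $\mu*P_B$ to $[-S_n,S_n]$. Minimizing over $d$ gives

$$\int H\,d\nu\ge n^{-2}+n^\sigma\|\mu*P_B-\nu\|_{\rm TV}.$$

Rescale $\mu$ and $\nu$ so that $\int H\,d\nu=1$. The entire functions $F=\mu^{\rm Ft}$ and $G=\nu^{\rm Ft}$ then satisfy

$$|F(z)|,\ |G(z)|\le n^2e^{S_n|z|},\qquad |F\phi_B-G|\le n^{-\sigma}\ \text{ on }\mathbb R,\qquad \{H(-iD)G\}(0)=1. \tag{4.3}$$

Take $\Omega_j$ and $\phi_j$ from the definition of branching, and a real segment $\mathcal J\subset\Omega_m$ on which $|\phi_m-\phi_B|\ge c_0>0$. Put $\Lambda=\max(\sup_{\mathcal J}|F|,\,n^{-\sigma})$. On $\mathcal J$, both $|F|$ and $|G|$ are at most $2\Lambda$.

Apply (4.2) on a large ellipse, using $S_n=o(\log n)$ and $\Lambda\ge n^{-\sigma}$. On any fixed compact set, $|F|$ and $|G|$ are at most $2\Lambda\, n^{(2+\sigma)\vartheta+o(1)}$. Since $\vartheta$ is arbitrarily small,

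$$|F|+|G|\le\Lambda\,n^{o(1)}\quad\text{uniformly on each compact subset of }\mathbb C. \tag{4.4}$$

Cauchy's estimates and the last part of (4.3) now give $\Lambda\ge n^{-o(1)}$. In particular, $\Lambda=\sup_{\mathcal J}|F|$ for large $n$.

Consider $E_j=(F\phi_j-G)/\Lambda$, which is holomorphic on $\Omega_j$. By (4.4), $|E_j|\le n^{o(1)}$ on compact subsets of $\Omega_j$. By (4.3), $|E_1|\le n^{-\sigma+o(1)}$ on $\Omega_1\cap\mathbb R$. Applying (4.2) on a slightly smaller disc shows that, on each compact subset of $\Omega_1$, $E_1=O(n^{-c})$ for some $c>0$.

Since $E_j=E_{j+1}$ on the overlaps, the same conclusion passes from each disc to the next. Hence $\sup_{\mathcal J}|E_m|\to0$. But on $\mathcal J$,

$$E_m=\frac{F\,(\phi_m-\phi_B)}\Lambda+\frac{F\phi_B-G}\Lambda,$$

and the supremum of its modulus is at least $c_0-o(1)$. This is a contradiction. ∎

*Proof of the theorem.* Put $\sigma=\tau/(k+3)$, fix an integer $J\ge2/\sigma$, and let

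$$h=n^{-\sigma},\qquad b=h^{k+1},\qquad \varepsilon=h^2,$$

so that $b\varepsilon=n^{-\tau}$. For $1\le j\le J$, let $d_j$ be the function that Lemma 4.3 provides for $H^j$. We shall construct $g_0$ and $g_1$ for which $(g_1-\frac12)^j-(g_0-\frac12)^j$ imitates $(b\varepsilon)^jd_j$ for all these $j$ at once.

*Step 1: a problem on the unit interval.* Let $w(u)=\exp[-1/\{u(1-u)\}]$ on $(0,1)$, and $w=0$ elsewhere. For an array $\xi=(\xi_{mj})$ with $0\le m<J$ and $1\le j\le J$, put

$$w_\xi(u)=w(u)+\sum_{m,j}\xi_{mj}\,u^mw(u)^j .$$

For $\zeta\in C[0,1]$, define

$$\Theta_{mj}(\zeta,\xi)=\int_0^1u^m\{(\zeta+w_\xi)^j-w^j\}\,du .$$

The map $\Theta$ is continuously differentiable, and $\Theta(0,0)=0$. Apart from row factors $j$, its derivative in $\xi$ at $(0,0)$ is the Gram matrix of the functions $u^mw^{j-1}$ with weight $w$. These functions are linearly independent: in a vanishing combination, the polynomial multiplying the lowest power of $w$ would vanish to infinite order at zero.

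By the implicit function theorem there is $c_1>0$, depending only on $J$, such that $\Theta(\zeta,\xi)=\mathbf y$ has a solution with $|\xi|\le1$ whenever $\sup|\zeta|\le c_1$ and $|\mathbf y|\le c_1$.

*Step 2: the two regression functions.* Let $H_n$ be the product of $H$ and a smooth cut-off that equals one on $[-S_n,S_n]$ and zero outside $[-S_n-1,S_n+1]$. We can arrange that $\|H_n\|_k\le n^{o(1)}$.

Call the cell $[ih,(i+1)h]$ *outer* if it is not contained in $[-S_n,S_n]$. For each outer cell, let $\xi_i$ solve the problem in Step 1 with

$$\zeta(u)=\varepsilon H_n\{h(i+u)\},\qquad \mathbf y_{mj}=\varepsilon^j\int_0^1u^m\,d_j\{h(i+u)\}\,du .$$

This is possible for large $n$, since both quantities are $O(h)$ uniformly in $i$. With sums taken over outer cells, define

$$g_0(x)=\tfrac12+b\sum_iw(x/h-i),\qquad g_1(x)=\tfrac12+b\,\varepsilon H_n(x)+b\sum_iw_{\xi_i}(x/h-i).$$

These functions have the required form on $[-R_n,R_n]$. For $l=0,1$ we have $\sup|g_l-\frac12|\le Cb$ and $\|g_l-\frac12\|_k\le Ch$. So both lie in $\mathcal G$ for large $n$.

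*Step 3: conditional moments.* Put

$$\rho_j=(g_1-\tfrac12)^j-(g_0-\tfrac12)^j-(b\varepsilon)^jd_j .$$

This function is uniformly bounded and vanishes off the outer cells. On each outer cell it is orthogonal to all polynomials of degree less than $J$.

If $|\ell|\le R_n$ and $x$ is in an outer cell, then $|x-\ell|>s_0$. Subtracting a Taylor polynomial of $f_B(\cdot-\ell)$ on each cell gives

$$|A\rho_j(\ell)|\le Ch^J\int_{|u|>s_0}|f_B^{(J)}(u)|\,du\le Cn^{-2}.$$

Also $|Ad_j(\ell)|\le n^{-2}$. Thus the first $J$ moments of $V_l=g_l(\ell+U_B)-\frac12$, for $l=0,1$, differ by $O(n^{-2})$, uniformly in $|\ell|\le R_n$.

*Step 4: total variation.* For any random variable $V$ with $J+1$ moments, Taylor's formula gives

$$\int\Big|E\varphi(y-V)-\sum_{j=0}^J\frac{(-1)^jE(V^j)}{j!}\,\varphi^{(j)}(y)\Big|\,dy\le C_J\,E|V|^{J+1}. \tag{4.5}$$

Here $E|V_l|^{J+1}\le Cb^{J+1}\le Cn^{-2}$. Hence the two conditional distributions of $Y$ given $L=\ell$ are at distance $O(n^{-2})$ for $|\ell|\le R_n$.

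By the choice of $R_n$, the same bound holds for the distributions of $(L,Y)$, and therefore for those of $(W,Y)$. For $n$ observations the distance is $O(n^{-1})$. Taking $H=1$, the two-point bound gives $r_n^{\rm ind}\ge n^{-\tau}/4$ for large $n$. Since $\tau$ is arbitrary, the last assertion follows. ∎

*Proof of Corollary* 3.3. Rationality is sufficient by Theorem 3.1. Conversely, if $r_n^{\rm ind}$ is algebraic, then $\phi_B$ is not branched, by Theorem 3.2.

Start from a nonsingular real point of the interval on which the equation holds. The solution $\phi_B$ continues along every path avoiding the finitely many singular points. As it is not branched, the continuation is single-valued and agrees with $\phi_B$ at all nonsingular real points. A single-valued solution has at most a pole at each regular singular point, including infinity. It is therefore rational. ∎

*An unbranched example.* Let $U_B=U_0+\sum_{j\text{ odd}}B_j$, with independent terms. Here $U_0$ has density proportional to $e^{-u}$ on $[0,1]$, and $B_j$, for $j=1,3,\ldots$, is Bernoulli with odds $2^{-j}$. Since $\sum2^{-j}<\infty$, the error $U_B$ is ordinary-smooth and has all exponential moments.

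The function $d(x)=2^x\cos(\pi x)$ satisfies $E\,d(x+B_j)^j=0$ for odd $j$. Thus $\pm n^{-\tau}d(X)$ have the same conditional moments given $L$. If $L$ has all exponential moments, (4.5) with large $J$ shows that the samples generated by $\frac12\pm n^{-\tau}d$, with normal $\eta$, are at distance $O(n^{-1})$.

Cut $d$ off smoothly beyond a range $o(\log n)$ that contains $X$ with probability at least $1-n^{-2}$. This preserves the bound and puts both functions in $\mathcal G$. So $r_n^{\rm ind}$ is not algebraic.

## 4.4 Proof of Theorem 3.4

*Necessity.* We combine the duality between two-point bounds and linear recovery (see Donoho, 1994) with the telescoping argument of Bernstein's inverse approximation theorems. Chen, Gu and Kwon (2025) link algebraic rates to analyticity in a different measurement error problem.

Now let $R_n$ be nondecreasing, with $P(|L|>R_n)\le n^{-1}$. We can take $R_n=C(\log n)^{1/p}$ under $(\mathrm D_p)$ with $1\le p<\infty$, and $R_n=R$ under $(\mathrm D_\infty)$. Let $n\ge2$, and suppose that

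$$\max\Big\{\|d\|_k,\ n\sup_{|\ell|\le R_n}|Ad(\ell)|\Big\}\le1. \tag{4.6}$$

For binary responses with $g=\frac12\pm\frac14d$, the distributions of one observation are at total variation distance at most $\frac12E|Ad(L)|\le n^{-1}$. The sample distributions therefore have overlap at least $(1-n^{-1})^n\ge\frac14$. The two-point bound gives $|d(0)|\le16r_n$.

Regard $d\mapsto d(0)$ as a functional on the pairs $(d,Ad)$ in $C_b^k(\mathbb R)\times C[-R_n,R_n]$, with the norm in (4.6). Its norm is at most $\min(1,16r_n)$. Extend it to the product space by the Hahn–Banach theorem. The second component of the extension is a signed measure $\mu_n$ on $[-R_n,R_n]$ satisfying

$$\|\mu_n\|_{\rm TV}\le n,\qquad \Big|d(0)-\int Ad(\ell)\,\mu_n(d\ell)\Big|\le16\,r_n\|d\|_k .$$

Applying this to $d(x)=\cos(tx+\xi)$ for all real $\xi$, we obtain

$$|1-\phi_B(t)\,\mu_n^{\rm Ft}(t)|\le16\,r_n(1+|t|)^k. \tag{4.7}$$

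If $r_n=O(n^{-c})$, choose $n$ of order $(1+|t|)^{k/c}$ so that the right-hand side is at most $\frac12$. Then $|\phi_B(t)|\ge1/(2n)$. Hence $U_B$ is ordinary-smooth, which proves necessity in (d).

Whenever $U_B$ is ordinary-smooth, (4.7) gives, for some integer $N$,

$$|\mu_n^{\rm Ft}(t)-1/\phi_B(t)|\le Cr_n(1+|t|)^N. \tag{4.8}$$

Let $m>n$, so that $r_m\le r_n$. The function $(\mu_m^{\rm Ft}-\mu_n^{\rm Ft})(z)\,e^{iR_mz}(z+i)^{-N}$ is bounded and holomorphic in the upper half-plane. By the Phragmén–Lindelöf principle, it is bounded there by its supremum on $\mathbb R$. Using (4.8), and treating the lower half-plane in the same way, we find

$$|\mu_m^{\rm Ft}(z)-\mu_n^{\rm Ft}(z)|\le Cr_n(1+|z|)^Ne^{R_m|y|}. \tag{4.9}$$

With $n_j=2^j$, consider

$$\Psi=\mu_{n_1}^{\rm Ft}+\sum_{j\ge1}\big(\mu_{n_{j+1}}^{\rm Ft}-\mu_{n_j}^{\rm Ft}\big).$$

If $r_n\to0$, this equals $1/\phi_B$ on $\mathbb R$. If $r_n$ is algebraic and $(\mathrm D_p)$ holds with $1\le p<\infty$, the $j$th term is at most

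$$C(1+|z|)^N\exp(-cj+Cj^{1/p}|y|).$$

For $p>1$, Young's inequality gives $Cj^{1/p}|y|\le\frac12cj+C'|y|^{p/(p-1)}$. So $\Psi$ is entire and satisfies the bound in (a). For $p=1$ the series converges, with polynomial growth, in a strip, as required in (c).

If the last conclusion of (a) failed for every $C$, then $r_{n_j}\le\exp(-Cj^{1/p})$ would hold eventually for every $C$. By (4.9), $\Psi$ would be entire, contrary to hypothesis.

In (b), suppose that $U_B$ is ordinary-smooth and $r_n\to0$. Choose instead an increasing sequence $n_j$ with $r_{n_j}\le2^{-j}$. Then (4.9) gives (3.1) with $M(y)=Ry$. By the Paley–Wiener–Schwartz theorem, $\Psi$ is the Fourier transform of a distribution supported in $[-R,R]$. If this is so for every $R$, the distribution is supported at the origin and $\Psi$ is a polynomial.

*Sufficiency.* In each case $\Psi=1/\phi_B$ satisfies $|\Psi(t)|\le C(1+|t|)^N$ on $\mathbb R$. For $0<b\le1$, put

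$$\psi_b(x)=\frac1{2\pi}\int e^{-itx}K^{\rm Ft}(bt)\,\Psi(t)\,dt,$$

so that $|\psi_b|\le Cb^{-N-1}$. The tail bounds below show that $\psi_b$ is integrable. Its convolution with $P_B$ is $b^{-1}K(\cdot/b)$, and therefore $|\int\psi_b\,Ag-g(0)|\le b$.

Use (2.1) with $Z=Y$, $s=1$, $h=n^{-1/(2\alpha+3)}$ and $\lambda=h^{1/2}$. Put $T_n=(c\log n)^{1/p}$ in (a) and (c), $T_n=\frac12(R+R')$ in (b), and $T_n=n^c$ in (d). For small $c$ and large $n$, we have $f_L\ge\lambda$ on $[-T_n-h,T_n+h]$, and $T_nh^{1/2}$ is algebraic. By Lemma 4.1,

$$E\Big|\int_{-T_n}^{T_n}\psi_b\,\widehat a_0-g(0)\Big|\le b+Cb^{-N-1}T_nh^{1/2}+\int_{|x|>T_n}|\psi_b|. \tag{4.10}$$

We shall take $b$ to be a negative power of $n$. It remains to bound the last integral.

In (a), shifting the contour of integration gives

$$|\psi_b(x)|\le Cb^{-N-1}\exp\{C'y^{p/(p-1)}-y|x|\}\qquad(0\le y\le1/b).$$

Take $y$ to be a small multiple of $T_n^{p-1}$. The integral is then at most $Cb^{-N-1}n^{-c'}$, where $c'>0$ does not depend on $b$. In (c), the same bound follows with a fixed $y\in(0,y_0)$.

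In (b), $\psi_b$ is supported in $[-R'-b,R'+b]$, so the integral is eventually zero.

In (d), $\phi_B'$ is bounded, so $|\Psi'(t)|\le C(1+|t|)^{2N}$. Plancherel's identity applied to $x\psi_b(x)$, followed by the Cauchy–Schwarz inequality, bounds the integral by $Cb^{-2N-1}T_n^{-1/2}$.

In every case, (4.10) is at most $b+Cb^{-2N-1}n^{-c'}$ for some $c'>0$. The choice $b=n^{-c'/(2N+2)}$ gives an algebraic rate. The lower bounds used only binary responses and the upper bounds cover all of (1.1), which proves the final assertion. ∎
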